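# Convolutive Nonnegative Matrix Factorization without Pure Columns: Provable and Robust Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Degleris and Gillis proved that a convolutive nonnegative matrix factorization (CNMF) with $K$ patterns of length $L$ can be recovered in polynomial time when the $KL$ columns of the patterns are linearly independent and each appears unmixed in the data. We prove a recovery theorem that needs neither assumption. It suffices that the activation matrix is separable, that its shifts are linearly independent, and that the patterns are coprime. The patterns may therefore overlap throughout the recording and have repeated columns, and the data may have $K+1$ rows instead of $KL$. The error is linear in the noise, with no factor depending on the length of the recording. We also show that coprimeness is necessary, and that for linearly independent columns our error bound is optimal in the worst case up to a factor $O(KL)$.

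## 1 Introduction

CNMF [14] describes a matrix $X\in\mathbb R_+^{N\times T}$ as a superposition of $K$ short patterns that recur in time:
$$X=\sum_{\ell=0}^{L-1}W_\ell HS_\ell ,\qquad W_\ell\in\mathbb R_+^{N\times K},\quad H\in\mathbb R_+^{K\times T}. \tag{1}$$
Right multiplication by $S_\ell$ delays a row by $\ell$ steps and pads it with zeros. The $k$th columns of $W_0,\dots,W_{L-1}$ form the $k$th pattern, and the $k$th row of $H$ records when it starts and how strongly.

The first recovery guarantee for this model, and to our knowledge still the best, is that of Degleris and Gillis [5]. Their LECS algorithm treats (1) as a nonnegative matrix factorization (NMF) of size $KL$ with basis $V=[W_0\ \cdots\ W_{L-1}]$ and applies separable NMF [1, 9]. They assume that

- **(A)** every column of $V$ appears, up to scale, as an unmixed column of $X$;
- **(B)** shifted rows of $H$ have pairwise cosines at most $1-\delta$;
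- **(C)** $V$ has rank $KL$;
- **(D)** every column of the noise has $\ell_1$ norm at most $\epsilon$.

Their main result [5, Theorem 3] recovers each row of $H$ with cosine at least $1-\delta/2$. It requires
$$\epsilon=O\!\left(\frac{\delta\,\sigma_{\min}(V')}{\kappa(V')^2\,\Gamma\sqrt{KLT}}\right), \tag{2}$$
where $V'$ is $V$ with columns of unit $\ell_1$ norm, $\kappa$ is the condition number, and $\Gamma$ is the largest column $\ell_2$ norm of the matrix $G'$ with $X=V'G'$.

This guarantee has three limitations. First, an unmixed column requires $L$ consecutive columns of $H$ to contain a single nonzero entry. If one pattern starts per time step on average, such windows are exponentially rare in $L$. Second, (C) forces $N\ge KL$ and excludes every pattern with a repeated column, such as a held note. Third, the tolerance (2) decays with $T$. (A finer bound in the appendix of [5] offsets this when all rows of $H$ have norm of order $\sqrt T$.) Using the convolutive structure in the location step and handling repeated columns are the two problems left open in [5].

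The theory of NMF has since advanced, with tight analyses of the successive projection algorithm (SPA) [2] and a robustness theorem for minimum-volume NMF [3]. Substituting these results into LECS does not remove the first two limitations. They require a basis of rank $KL$ and at least $KL-1$ zeros in each row of $H$. Our theorem allows as few as $K-1$ zeros per row.

We draw instead on blind equalization. In the absence of noise, shift invariance is known to reduce a convolutive mixture to an instantaneous one [12, 13, 16], and our first step is a norm-constrained version of the mutually referenced filters of [8]. Finding nonnegative sources by linear programming over the nonnegative combinations of the data rows is due to Chan et al. [4]. For bounded sources, Inan and Erdogan [11] give convolutive criteria whose global optimizers separate the sources. What we add to these ideas is a polynomial-time method for (1) with an explicit guarantee against adversarial noise, and converses to that guarantee.

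### 1.1 Contribution and Outline of the Paper

Section 2 introduces weak convolutive separability. We prove that it implies uniqueness (Theorem 1) and that its condition on the patterns cannot be relaxed (Theorem 2). Section 3 presents the Equalize-Locate-Estimate algorithm (ELE). It contains exact recovery (Theorem 3), our main result on noisy recovery (Theorem 4), and a lower bound (Theorem 5).

| | [5, Theorem 3] | Theorem 4 |
|---|---|---|
| Unmixed columns of $X$ needed | $KL$ | none |
| Rows of $X$ needed | $KL$ | $K+1$ |
| Repeated columns in a pattern | excluded | allowed |
| Factor of $T$ in the noise tolerance | $T^{-1/2}$ | none |
| Conclusion | cosine $\ge1-\delta/2$ for $H$ | error $O(\epsilon)$ for $H$ and all $W_\ell$ |

Our conditions replacing (A) and (C) are weaker than the originals. The one replacing (B) is a generic rank condition that (B) does not imply. Section 4 therefore also treats problems that satisfy (A) but fail this rank condition, again with no factor of $T$ (Theorem 6). The longer proofs are in the Appendix.

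**Notation.** Lags are numbered from $0$. The $k$th row of $H$ is $h_k$, the $t$th column of a matrix $A$ is $A_{:t}$, and $\operatorname{row}(A)$ is its row space. We write $\|A\|_{1,col}=\max_t\|A_{:t}\|_1$ and $\|A\|_{\infty\to1}=\max_{\|g\|_\infty\le1}\|Ag\|_1$. Inequalities between vectors are entrywise. A nonnegative matrix is *separable* if a positive multiple of each unit vector $e_k$ is among its columns.

## 2 Problem Setup and the Separability Conditions

We observe $\tilde X=X+E$, with $X$ as in (1), and we know $K$ and $L$. To fix the scaling, we take the largest entry of each row of $H$ to be $1$.

### 2.1 Reformulation by Stacking

Choose a window length $m\ge1$ and set $M=L+m-1$. Let $G_p$ be the matrix obtained by stacking $HS_0,\dots,HS_{p-1}$. Likewise, let $Y$ stack $XS_0,\dots,XS_{m-1}$, and form $\tilde Y$ from $\tilde X$ in the same way. Then
$$Y=V_mG_M,\qquad V_m=\begin{bmatrix}W_0&\cdots&W_{L-1}&&\\&\ddots&&\ddots&\\&&W_0&\cdots&W_{L-1}\end{bmatrix}\in\mathbb R^{mN\times KM}.$$
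In particular $V_1=V$, and (A) says that $G_L$ is separable.

For a vector with $m$ blocks of length $N$, we use the norm $\|y\|_w=\max_i\|y_i\|_1$ and its dual $\|f\|_*=\sum_i\|f_i\|_\infty$.

### 2.2 Weak Convolutive Separability

**Definition 1.** A CNMF problem is *weakly separable* with respect to $m\ge1$, $\alpha,\gamma,\sigma>0$ and $\epsilon\ge0$ if the following hold.

- **(A′) [Separable activations]** For each $k$ there is a $t_k$ with $H_{:t_k}=\alpha_ke_k$ and $\alpha_k\ge\alpha$.
- **(B′) [Independent shifts]** $\|a^TG_{M+1}\|_\infty\ge\gamma\|a\|_1$ for all $a$.
- **(C′) [Injective window]** $\|V_mg\|_w\ge\sigma\|g\|_\infty$ for all $g$.
- **(D) [Bounded noise]** $\|E\|_{1,col}\le\epsilon$.

Necessarily $\alpha,\gamma\le1$. Appending columns with entries in $[0,1]$ to $H$ preserves (A′)–(C′) with the same constants.

Condition (A′) asks that each pattern *starts* at least once at a time when no other pattern starts. Any number of earlier occurrences may still be in progress at that time. It follows from (A).

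Condition (B′) is a quantitative form of the persistency of excitation used in system identification. It holds for some $\gamma$ exactly when $G_{M+1}$ has full row rank. For example, $H=[I_K\ Z]$ satisfies (A′) and (B′) if $Z$ is a generic positive matrix with enough columns. For $L\ge2$, this $H$ violates (A).

**Theorem 1 (Unique Solution).** *Suppose (B′) and (C′) hold, and let $(W'_\ell,H')$ be any CNMF of $X$ with the same $K$ and $L$. Then $H'=CH$ and $W'_\ell=W_\ell C^{-1}$ for an invertible matrix $C$. If $H$ and $H'$ are separable, the two factorizations agree up to permutation and scaling.*

*Proof.* The matrix $Y$ has rank $KM$, and $\operatorname{row}(Y)=\operatorname{row}(G_M)$. Lemma A.1 with $\zeta=0$ gives
$$\operatorname{row}(H)=\{h:\ hS_j\in\operatorname{row}(Y)\text{ for }0\le j<M\}. \tag{3}$$
The second factorization gives $Y=V_m'G_M'$, where $G'_M$ has $KM$ rows. These rows must be a basis of $\operatorname{row}(Y)$. By (3), $H'=CH$, and $C$ is invertible. Since $G_L$ has full row rank, $W'_\ell C=W_\ell$.

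Separability of $H$ gives $C\ge0$, and separability of $H'$ gives $C^{-1}\ge0$. Hence $C$ is a scaled permutation matrix. ∎

Condition (C) implies (C′) with $m=1$ and $\sigma=\sigma_{\min}(V)$. To describe (C′) in general, call the patterns *coprime* if $W_0$ and all the matrices $\sum_\ell\lambda^{L-1-\ell}W_\ell$, $\lambda\in\mathbb C$, have rank $K$. This is the classical condition that the polynomial matrix $\sum_\ell W_\ell z^\ell$ be irreducible and column-reduced, with all column degrees $L-1$ [6, 12]. For $L\ge2$, (C′) holds for some $m$ and $\sigma$ if and only if the patterns are coprime, and then $m=K(L-1)$ suffices (Lemma A.4). Two cases show how much is gained.

*Few rows.* For $N\ge K+1$, the patterns $e_k+z^{L-1}e_{k+1}$ are coprime. Some maximal minor of $V_{K(L-1)}$ is thus a nonzero polynomial in the entries of the $W_\ell$. Hence almost all patterns are coprime.

*Repeated columns.* Suppose each pattern is an attack followed by a held note, so that $W_1=\dots=W_{L-1}$. If $[W_0\ W_1]$ has rank $2K$, the patterns are coprime, because $\lambda^{L-1}$ and $1+\lambda+\dots+\lambda^{L-2}$ have no common root. Here $V$ has rank $2K$ however large $L$ is.

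For positive patterns, no weaker condition will do.

**Theorem 2 (Coprimeness Is Necessary).** *Let $L\ge2$, and let $W_0,\dots,W_{L-1}$ be entrywise positive and not coprime. For every $p$ there are two CNMFs $(W_\ell,H)$ and $(W'_\ell,H')$ of one matrix such that $H$ and $H'$ are separable, $G_p$ and $G'_p$ have full row rank, and the factorizations do not agree up to permutation and scaling.*

The proof is in Appendix A.5. For pure tones, whose columns are all proportional, even (A) does not restore uniqueness. For any vector $s>0$, the matrix $[s\ \ 3s\ \ 2s]$ arises from the pattern $[s\ \ s]$ with $H=(1,2,0)$, and also from $[s\ \ 2s]$ with $H=(1,1,0)$.

## 3 Algorithm Description and Recovery Guarantee

### 3.1 Description of the ELE Algorithm

ELE removes the convolution first and uses separability afterwards, when only $K$ sources remain.

- **Equalize.** We describe all bounded filters whose outputs are approximately consecutive shifts of one signal. These signals form a polytope $\mathcal P$, a robust version of the space (3).
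- **Locate.** At a time $t_k$ from (A′), every nonnegative signal in $\mathcal P$ that is large must contain a multiple of $h_k$. The lower envelope of those signals therefore lies approximately above a multiple of $h_k$. At any time, the corresponding envelope retains at most one source. So we look for signals that fit under an envelope.
- **Estimate.** We regress the data on the filter outputs to obtain the patterns.

> **Algorithm 1: ELE.** *Input:* $\tilde X,K,L,m,\alpha,\gamma,\sigma,\epsilon$.
>
> 1. Set $\eta=\epsilon/\sigma$ and $\xi=4M\eta/\gamma$. Let $\mathcal F$ be the set of tuples $f=(f_0,\dots,f_{M-1})$ of vectors in $\mathbb R^{mN}$ with
> $$\|f_j\|_*\le1/\sigma\ \ (0\le j<M),\qquad\|f_j^T\tilde Y-f_{j-1}^T\tilde YS_1\|_\infty\le2\eta\ \ (1\le j<M).$$
> Let $\mathcal P=\{f_0^T\tilde Y+e:\ f\in\mathcal F,\ \|e\|_\infty\le\xi\}$.
> 2. Compute $\hat h_1,\dots,\hat h_K$ by $\mathrm{Locate}(\mathcal P,\alpha,\xi)$. For each $k$, keep a tuple $f^k\in\mathcal F$ that certifies $\hat h_k\in\mathcal P$.
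> 3. Let $\hat G$ have the rows $(f_j^k)^T\tilde Y$, ordered as in $G_M$. Find $\hat U$ minimizing $\|\tilde X-\hat U\hat G\|_{1,col}$.
> 4. Return $\hat h_1,\dots,\hat h_K$ and the matrix $\hat V$ formed by the first $KL$ columns of $\hat U$.

> **Algorithm 2: Locate.** *Input:* a polytope $\mathcal P\subset\mathbb R^T$ and numbers $\alpha,\xi$.
>
> 1. Let $\mathcal Q=\mathcal P\cap[0,1]^T$. Compute $n_s=\max_{u\in\mathcal Q}u_s$ for all $s$, and set $J=\{s:n_s\ge\alpha\}$.
> 2. For each $t\in J$, let
> $$\mathcal Q_t=\{w\in5\mathcal P:\ w_t\ge n_t/3,\ \ w_s\ge10\xi\text{ for all }s\in J\},$$
> and compute the envelope $v^t_s=\min_{w\in\mathcal Q_t}w_s$ for $1\le s\le T$.
> 3. For each $t\in J$, look for $u\in\mathcal Q$ such that $u\le4v^t+40\xi$ and some entry of $u$ equals $1$. If there is one, keep one as the *candidate at $t$*.
> 4. Scan the candidates. Return each one whose distance from all those already returned exceeds $1/2$, where $d(u,u')=\max_{s\in J}|u_s-u'_s|/n_s$.

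The polytope $\mathcal P$ is the projection of a linear system of polynomial size. Steps 1–3 of Locate are thus $O(T^2)$ linear programs, and the regression is one more. ELE runs in polynomial time on rational input, although it is slower than LECS.

### 3.2 Guarantee for the Exact Problem

Without noise, the three steps simplify and the constants $\alpha,\gamma,\sigma$ are not needed.

**Theorem 3 (Exact Recovery).** *Under (A′), (B′) and (C′), the factorization can be computed from $X,K,L,m$, up to permutation and scaling, by linear algebra, one linear program and one call to SPA.*

*Proof.* Compute a basis $B=CH$ of the space (3). By linear programming, find $u\in\operatorname{row}(B)$ with $u_t\ge1$ whenever $B_{:t}\ne0$. A large multiple of $\sum_kh_k$ is feasible. Write $u=q^TH$. Condition (A′) gives $q>0$.

The nonzero columns $B_{:t}/u_t$ are convex combinations of the linearly independent vectors $Ce_k/q_k$, and each of these vectors occurs. For such a matrix, SPA returns an index set $\mathcal C$ of the vertices [9]. Then $B_{:\mathcal C}^{-1}B$ equals $H$ up to permutation and scaling. Since $G_L$ has full row rank, $X=VG_L$ determines $V$. ∎

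### 3.3 Guarantee for the Noisy Problem

**Theorem 4 (Noisy Recovery).** *Suppose a CNMF problem is weakly separable with respect to $m,\alpha,\gamma,\sigma,\epsilon$, and*
$$\Lambda:=\frac{K(L+m-1)\,\epsilon}{\alpha\gamma\sigma}\le\frac1{4000}.$$
*Then ELE returns exactly $K$ nonnegative rows in polynomial time. After a relabeling of the patterns,*
$$\max_k\|\hat h_k-h_k\|_\infty\le1000\,\Lambda,\qquad\|\hat V-V\|_{\infty\to1}\le1400\,\Lambda\,\|V\|_{\infty\to1}.$$

The proof is in Appendix A.3, and we have not optimized the constants. Negative entries of $\hat V$ can be set to zero without increasing the error of any entry.

The parameters need only be valid bounds. If they are unknown, one can run ELE over powers of two, much as the threshold of LECS is swept in [5]. One of the runs then satisfies the theorem with $16\Lambda$ in place of $\Lambda$.

The product $\alpha\gamma\sigma$ in the denominator cannot be avoided.

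**Theorem 5 (Lower Bound).** *Let $K\ge3$, $L\ge2$, $0<\alpha\le1$, $0<\gamma\le1/9$ and $\sigma,\epsilon>0$. There are two problems with the same $\tilde X$, both weakly separable with respect to $m=1,\alpha,\gamma,\sigma,\epsilon$, with the following property. For any estimate $\hat H$, one of the two problems has*
$$\max_k\|\hat h_k-h_k\|_\infty\ge\min\left\{\frac1{16},\ \frac{\epsilon}{32\,\alpha\gamma\sigma}\right\}$$
*under every relabeling.*

The proof is in Appendix A.4. For $m=1$, both the tolerance and the error in $H$ in Theorem 4 are therefore optimal up to a factor $O(KL)$.

## 4 Generalizations

**Fully separable problems.** When (A) and (C) hold, we can drop (B′). Scale each row of $G_L$ to have maximum $1$, call the result $B$, and write $X=V^\circ B$. Let $\alpha^\circ$ and $\sigma^\circ$ be constants for which $B$ satisfies (A′) and $\|V^\circ g\|_1\ge\sigma^\circ\|g\|_\infty$ for all $g$. Define
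$$D(u,u')=\min_{0\le\lambda\le1}\|\lambda u-(1-\lambda)u'S_1\|_\infty ,$$
and let $\beta$ be the minimum of $D(h_k,b)$ over all $k$ and all rows $b$ of $B$.

The margin $\beta$ plays the role of $\delta$, in the sup norm. Under (A), it is positive unless some $h_jS_L$ vanishes or is a positive multiple of another row of $H$. The latter is excluded by (B).

**Theorem 6.** *Suppose (A), (C) and (D) hold, and $\rho:=KL\epsilon/(\alpha^\circ\sigma^\circ)\le10^{-3}$. Given $\epsilon,\alpha^\circ,\sigma^\circ$, the $KL$ rows of $B$ can be computed in polynomial time, up to order, with entrywise error at most $246\rho$. If $\beta>492\rho$, those that approximate the rows of $H$ can be identified.*

*Proof.* Set $\xi=\epsilon/\sigma^\circ$ and
$$\mathcal P=\{f^T\tilde X+e:\ \|f\|_\infty\le1/\sigma^\circ,\ \|e\|_\infty\le\xi\}.$$
Every admissible $f$ has $\|f^TE\|_\infty\le\xi$. By the Hahn–Banach theorem, each row of $B$ equals $f^TX$ for an admissible $f$. So Lemma A.3 applies with $R=KL$ and gives the first claim.

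A row $b$ of $B$ with positive lag satisfies $D(b,b')=0$, where $b'$ is the row of the same source with the preceding lag. The errors change $D$ by at most $246\rho$. Hence the outputs of lag zero are exactly those $u$ with $D(u,u')>246\rho$ for every output $u'$. ∎

Under the normalization of [5, Theorem 3], the nonzero entry of each designated unmixed column of $G'$ exceeds $1$, and all entries of $G'$ are at most $\Gamma$. We may thus take $\alpha^\circ=1/\Gamma$ and $\sigma^\circ=\sigma_{\min}(V')$. The tolerance for computing the rows of $B$ then exceeds (2) by a factor of order $\kappa(V')^2\delta^{-1}\sqrt{T/(KL)}$.

**Random activations.** Let $K\ge2$, and let the entries of $H$ be independent Bernoulli variables with mean $1/K$. Condition (A) needs a full window with only one nonzero entry, in a prescribed position. Its probability is at most $T(1-1/K)^{KL-1}\le2Te^{-L}$, so $T$ must be exponential in $L$.

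Our conditions need only polynomial length. Fix $p\in(0,1)$, let $r=K(M+1)$ and $n=\lceil16Kr\log(r/p)\rceil$, and suppose $T\ge n(M+1)$. Then $G_{M+1}$ has $n$ independent columns $g_i$ with $\|g_i\|_2^2\le r$ and $\mathbb E\,g_ig_i^T\succeq I/(2K)$.

We use the matrix Chernoff bound [15]. Consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most $c$, whose mean is at least $\mu I$. Its smallest eigenvalue is at most $\mu/2$ with probability at most $re^{-\mu/(8c)}$. Hence, with probability at least $1-p$, every $a$ satisfies
$$\max_i(a^Tg_i)^2\ge\frac{\|a\|_2^2}{4K}\ge\frac{\|a\|_1^2}{4Kr}.$$
Each column of $H$ equals $e_k$ with probability at least $1/(eK)$, so (A′) fails with probability at most $Ke^{-T/(eK)}\le p$. Thus a length of order $K^2M^2\log(KM/p)$ gives $\alpha=1$ and $\gamma=1/(2K\sqrt{M+1})$ with probability at least $1-2p$.

**Beyond separability.** Under (B′) and (C′) alone, (3) yields $CH$ for an unknown invertible $C$, and regression yields $W_\ell C^{-1}$. We can therefore compute the $NL\times T$ matrix that stacks $W_0H,\dots,W_{L-1}H$. By Theorem 1 and (1), its NMFs of size $K$ are exactly the CNMFs of $X$. Every identifiability result for exact NMF of size $K$ thus transfers to CNMF, including those based on the sufficiently scattered condition [7, 10].

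## 5 Conclusion

Robust polynomial-time CNMF does not require unmixed columns or linearly independent pattern columns. When the shifts of the activations are independent, separability of $H$ and coprimeness of the patterns suffice. This addresses both problems raised in [5]. Repeated columns can be handled whenever the patterns are coprime, while pure tones are not identifiable from separability alone.

It remains open to close the factor $KL$ between Theorems 4 and 5, and to reach the guarantee of Theorem 4 at the speed of LECS. We have not evaluated ELE numerically.

## Appendix A

### A.1 Equalization

For $q\in\mathbb R^K$, let $q^{[j]}\in\mathbb R^{KM}$ have $q$ in block $j$ and zeros elsewhere. The first lemma shows that errors only add up along a chain of shifts.

**Lemma A.1 (Shift rigidity).** *Assume (B′). Let $a_0,\dots,a_{M-1}\in\mathbb R^{KM}$ satisfy*
$$\|a_j^TG_M-a_{j-1}^TG_MS_1\|_\infty\le\zeta\qquad(1\le j<M),$$
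*and let $q$ be block $0$ of $a_0$. Then $\|a_j-q^{[j]}\|_1\le(M-1)\zeta/\gamma$ for all $j$.*

*Proof.* Write $a_j(i)$ for block $i$ of $a_j$, with $a_j(i)=0$ unless $0\le i<M$. Set $c_j(r)=a_j(j+r)$ for $r\in\mathbb Z$. We have
$$a_j^TG_M-a_{j-1}^TG_MS_1=\sum_{i=0}^M\big(a_j(i)-a_{j-1}(i-1)\big)^THS_i ,$$
so (B′) gives $\sum_r\|c_j(r)-c_{j-1}(r)\|_1\le\zeta/\gamma$.

For each $r$, one term of the sequence $c_0(r),\dots,c_{M-1}(r)$ is known. Indeed, $c_0(r)=0$ if $r<0$, $c_0(0)=q$, and $c_{M-1}(r)=0$ if $r>0$. Therefore
$$\|c_j(r)-q\mathbf 1_{r=0}\|_1\le\sum_{i=1}^{M-1}\|c_i(r)-c_{i-1}(r)\|_1 .$$
Summing over $r$ proves the claim. ∎

**Lemma A.2 (Equalize).** *Assume (B′), (C′) and (D), and use the notation of Algorithm 1.*

1. *$\mathcal P$ is a polytope, symmetric about the origin, that contains $h_1,\dots,h_K$ and $[-\xi,\xi]^T$.*
2. *For every $f\in\mathcal F$ there is a $q\in\mathbb R^K$ with $\|V_m^Tf_j-q^{[j]}\|_1\le\xi$ for all $j$ and $\|f_0^T\tilde Y-q^TH\|_\infty\le\xi$.*

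*Proof.* The columns of $\tilde Y-Y$ have norm $\|\cdot\|_w$ at most $\epsilon$. Hence
$$\|f_j^T(\tilde Y-Y)\|_\infty\le\eta\quad\text{whenever }\|f_j\|_*\le1/\sigma. \tag{4}$$

Fix $k$. By (C′), the functional $V_mg\mapsto(e_k^{[j]})^Tg$ has norm at most $1/\sigma$ on the range of $V_m$. The Hahn–Banach theorem extends it to a vector $f_j$ with $\|f_j\|_*\le1/\sigma$, and then $f_j^TY=h_kS_j$. By (4), this tuple lies in $\mathcal F$ and $\|f_0^T\tilde Y-h_k\|_\infty\le\eta\le\xi$. So $h_k\in\mathcal P$. The rest of part 1 holds because $\mathcal F$ is a symmetric polytope containing $0$.

Now let $f\in\mathcal F$ and $a_j=V_m^Tf_j$. By (4), Lemma A.1 applies with $\zeta=4\eta$, so $\|a_j-q^{[j]}\|_1\le4(M-1)\eta/\gamma$. The entries of $G_M$ lie in $[0,1]$ and $\gamma\le1$. Thus
$$\|f_0^T\tilde Y-q^TH\|_\infty\le\eta+4(M-1)\eta/\gamma\le\xi.\qquad∎$$

### A.2 Location

**Lemma A.3 (Locate).** *Let $B\in[0,1]^{R\times T}$ have rows $b_1,\dots,b_R$, each with maximum $1$, and columns $B_{:t_k}=\alpha_ke_k$ with $\alpha_k\ge\alpha>0$. Let $\mathcal P$ be a symmetric polytope containing $b_1,\dots,b_R$ and $[-\xi,\xi]^T$. Suppose every $u\in\mathcal P$ has a coefficient vector, meaning a $q\in\mathbb R^R$ with $\|u-q^TB\|_\infty\le2\xi$.*

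*If $\rho:=R\xi/\alpha\le10^{-3}$, then Locate returns exactly $R$ vectors. After relabeling, every coefficient vector $q$ of the $k$th output $u$ satisfies*
$$\|q-e_k\|_1\le244\rho,\qquad\text{and hence}\qquad\|u-b_k\|_\infty\le246\rho .$$

*Proof.* Put $\theta=\xi/\alpha$. Then $\rho=R\theta$ and $\xi\le\theta\alpha_k\le\theta$ for all $k$.

**Bounds on $\mathcal Q$.** Let $u\in\mathcal Q$ have a coefficient vector $q$. Evaluating at $t_j$ gives $q_j\ge-2\theta$. Evaluating at a column where $b_j$ equals $1$ then gives $q_j\le1+2\xi+2(R-1)\theta$. Thus
$$-2\theta\le q_j\le1+2\rho. \tag{5}$$
Since every $b_k$ lies in $\mathcal Q$, it follows that
$$\|B_{:s}\|_\infty\le n_s\le(1+2\rho)\|B_{:s}\|_1+2\xi .$$
In particular, $t_k\in J$ and $\alpha_k\le n_{t_k}\le(1+4\rho)\alpha_k$. Also, $\|B_{:s}\|_1\ge\alpha/2$ for every $s\in J$.

**An envelope retains at most one source.** Fix $t\in J$. Take $u\in\mathcal Q$ with $u_t=n_t$, and a coefficient vector $q$ with positive and negative parts $q^+$ and $q^-$. Then
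$$\sum_iq_i^+B_{it}\ge n_t-2\xi\ge2n_t/3 .$$
Let $k(t)$ be the index of a largest term in this sum. Note that $k(t_k)=k$.

Let $I$ be either $\{1,\dots,R\}$ or this set with one index $j\ne k(t)$ removed. Define
$$w^I=\sum_{i\in I}q_i^+b_i+20\theta\sum_{i=1}^Rb_i .$$
We claim that $w^I\in\mathcal Q_t$. The removed term is at most half of the sum above, so $w^I_t\ge n_t/3$. For $s\in J$, we have $w^I_s\ge20\theta\cdot\alpha/2=10\xi$. Finally,
$$w^I=u+(q^TB-u)+\sum_{i=1}^R(q_i^-+20\theta)b_i-\sum_{i\notin I}q_i^+b_i .$$
By (5), the four terms lie in $\mathcal P$, $2\mathcal P$, $22\rho\mathcal P$ and $(1+2\rho)\mathcal P$. Their sum lies in $5\mathcal P$, which proves the claim.

So $\mathcal Q_t$ is nonempty, and evaluating $w^I$ at $t_j$ gives
$$v^t_{t_j}\le20\theta\alpha_j\qquad\text{for all }j\ne k(t). \tag{6}$$

**Every candidate is close to a row.** Let $u$ be the candidate at $t$, let $q$ be any coefficient vector of $u$, and put $k=k(t)$. For $j\ne k$, (6) gives $q_j\alpha_j\le80\theta\alpha_j+42\xi$. Together with (5), this gives $|q_j|\le122\theta$.

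At a column $s$ with $u_s=1$, we obtain
$$1\le q_kB_{ks}+122(R-1)\theta+2\xi ,$$
so $q_k\ge1-122\rho$. With (5), this yields $\|q-e_k\|_1\le244\rho$. Consequently, for every $s$,
$$|u_s-B_{ks}|\le244\rho\|B_{:s}\|_\infty+2\xi .$$
This gives both $\|u-b_k\|_\infty\le246\rho$ and $d(u,b_k)\le246\rho$.

**Every row has a candidate.** Let $w\in\mathcal Q_{t_k}$. Since $w\in5\mathcal P$, there is a $q$ with $\|w-q^TB\|_\infty\le10\xi$. The constraints $w_{t_j}\ge10\xi$ force $q\ge0$. The constraint $w_{t_k}\ge n_{t_k}/3$ forces $q_k\ge1/3-10\theta\ge1/4$. Hence $w\ge b_k/4-10\xi$.

Taking minima over $w$ gives $b_k\le4v^{t_k}+40\xi$. So $b_k$ is feasible in step 3, and a candidate at $t_k$ exists. It is close to $b_k$ because $k(t_k)=k$.

**Duplicates are removed.** Two candidates close to the same row are at distance at most $492\rho<1/2$. For $j\ne k$, column $t_k$ shows that $d(b_j,b_k)\ge1/(1+4\rho)$. Candidates close to different rows are therefore at distance at least $1-496\rho>1/2$. Step 4 returns exactly one candidate for each row. ∎

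### A.3 Proof of the Recovery Guarantee in the Presence of Noise

*Proof of Theorem 4.* We treat the two factors in turn.

**Activations.** By Lemma A.2, Lemma A.3 applies with $B=H$, $R=K$ and $\rho=K\xi/\alpha=4\Lambda\le10^{-3}$. After relabeling,
$$\|\hat h_k-h_k\|_\infty\le246\rho\le1000\Lambda .$$

**Filter outputs.** The vector $q$ that Lemma A.2 associates with $f^k$ is a coefficient vector of $\hat h_k$. Hence
$$\|V_m^Tf_j^k-e_k^{[j]}\|_1\le\xi+244\rho\le245\rho\le1/4 .$$
With (4), this means $\hat G=(I+\Delta)G_M+Z$, where each row of $\Delta$ has $\ell_1$ norm at most $245\rho$ and each entry of $Z$ has modulus at most $\eta$. Since $\eta/\gamma\le\rho/4$, condition (B′) gives
$$\|a^T\hat G\|_\infty\ge\left(\tfrac34\gamma-\eta\right)\|a\|_1\ge\tfrac\gamma2\|a\|_1\qquad\text{for all }a. \tag{7}$$

**Patterns.** Let $\omega=\|V\|_{\infty\to1}$. Each block of $V_mg$ has $\ell_1$ norm at most $\omega\|g\|_\infty$. So $\sigma\le\omega$, and $\epsilon\le\omega\eta$.

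Let $U=[V\ \ 0]$, so that $X=UG_M$, and put $U^*=U(I+\Delta)^{-1}$. Then
$$\|U^*\|_{\infty\to1}\le\tfrac43\omega,\qquad\|U^*-U\|_{\infty\to1}=\|U^*\Delta\|_{\infty\to1}\le327\rho\omega .$$
The columns of $\tilde X-U^*\hat G=E-U^*Z$ have $\ell_1$ norm at most $\frac73\omega\eta$. By optimality of $\hat U$,
$$\|(\hat U-U^*)\hat G\|_{1,col}\le\tfrac{14}3\omega\eta .$$
Apply (7) to $a=(\hat U-U^*)^Ty$ and maximize over $y\in\{-1,1\}^N$. This gives
$$\|\hat U-U^*\|_{\infty\to1}\le\tfrac{28}3\,\omega\eta/\gamma\le\tfrac73\rho\omega .$$
Therefore $\|\hat V-V\|_{\infty\to1}\le\|\hat U-U\|_{\infty\to1}\le330\rho\omega\le1400\Lambda\omega$. ∎

### A.4 Proof of the Lower Bound

*Proof of Theorem 5.* Set $\mu=\min\{1/8,\ \epsilon/(16\alpha\gamma\sigma)\}$ and $\tau=\mu\alpha$.

**Activations.** The matrix $H$ has three consecutive parts.

1. The first has $L+2$ columns. There $h_1=(1,\alpha,0,\dots,0)$, $h_2=(\frac12,0,\dots,0)$ and $h_3=(0,\dots,0,1,\alpha)$, and the other rows vanish.
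2. The second consists of the columns $e_2,e_4,e_5,\dots,e_K$.
3. The third concatenates all $K\times(L+1)$ matrices with entries in $\{4\gamma,8\gamma\}$.

The row $h_3-h_1S_L$ vanishes on the first two parts, and its entries have modulus at most $8\gamma$ on the third.

Let $H'$ agree with $H$ except that $h_2'=h_2+\tau h_1S_1-\mu h_1$. The first three entries of $h'_2$ are $\frac12-\mu$, $0$ and $\tau\alpha$. All other changes occur in the third part and have modulus at most $8\gamma\mu\le\gamma$. So both matrices are nonnegative, with row maxima $1$.

In both matrices, column $2$ is $\alpha e_1$ and column $L+2$ is $\alpha e_3$. With the second part, this gives (A′).

Given $a$, choose a vector $s$ of signs with $a^Ts=\|a\|_1$. Both vectors $6\gamma\mathbf 1\pm2\gamma s$ are columns of $G_{L+1}$. One of them has an inner product with $a$ of modulus at least $2\gamma\|a\|_1$. Passing to $H'$ changes this by at most $\gamma\|a\|_1$. So both matrices satisfy (B′).

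**Patterns.** Let $N=KL$, and let the vectors $u_{k,\ell}$ be $2\sigma$ times the distinct unit vectors of $\mathbb R^N$. Write $w_{k,\ell}$ and $w'_{k,\ell}$ for the $k$th columns of $W_\ell$ and $W'_\ell$. Set both equal to $u_{k,\ell}$, with the exceptions
$$w_{1,\ell}=u_{1,\ell}+\tau u_{2,\ell-1}\ \ (\ell\ge1),\qquad w_{3,0}=u_{3,0}+\tau u_{2,L-1},\qquad w'_{1,\ell}=u_{1,\ell}+\mu u_{2,\ell}\ \ (\ell\ge0).$$
For both sets of patterns, $\|Vg\|_1\ge\frac74\sigma\|g\|_1$, so (C′) holds. Expanding (1) gives
$$X-X'=\tau\,u_{2,L-1}\,(h_3-h_1S_L).$$
Hence $\|X-X'\|_{1,col}\le16\tau\gamma\sigma\le\epsilon$, and $\tilde X=X$ satisfies (D) for both problems.

**Separation.** The first entry of $h'_2$ is $\frac12-\mu$, whereas each row of $H$ starts with $0$, $\frac12$ or $1$. So $H$ and $H'$ differ by at least $\mu$ in some entry, under every relabeling. Any estimate has error at least $\mu/2$ for one of them. ∎

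### A.5 Coprime Patterns

The next lemma is classical [6, 12]. We include a proof for completeness.

**Lemma A.4.** *Let $L\ge2$. If the patterns are coprime, then $V_{K(L-1)}$ is injective. Otherwise no $V_m$ is injective.*

*Proof.* We work over $\mathbb C$. Up to the order of the blocks, the kernel of $V_m$ consists of the sequences $g_1,\dots,g_{m+L-1}\in\mathbb C^K$ with
$$\sum_\ell W_\ell g_{t-\ell}=0\qquad(L\le t\le m+L-1).$$
If $W_0c=0$, then $(0,\dots,0,c)$ is such a sequence. If $\sum_\ell\lambda^{L-1-\ell}W_\ell c=0$, then $g_t=\lambda^{t-1}c$ is one. This proves the second claim.

Suppose the patterns are coprime. Let $\mathcal Z_0=\mathbb C^{K(L-1)}$, and let $\mathcal Z_m$ be the space of initial segments $(g_1,\dots,g_{L-1})$ of sequences in $\ker V_m$. Since $W_0$ is injective, an initial segment determines its sequence. So $\Phi(g_1,\dots,g_{L-1})=(g_2,\dots,g_L)$ is a linear map on $\mathcal Z_1$, and
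$$\mathcal Z_{m+1}=\{s\in\mathcal Z_1:\Phi s\in\mathcal Z_m\}.$$
These spaces decrease, and they are constant once two consecutive ones agree. By counting dimensions, $\mathcal Z_{K(L-1)}$ is invariant under $\Phi$.

If this space were nonzero, it would contain an eigenvector of $\Phi$. That eigenvector has $g_t=\lambda^{t-1}g_1$ for $t\le L$, with $g_1\ne0$. The equation at $t=L$ then contradicts coprimeness. So the space is zero, and $V_{K(L-1)}$ is injective. ∎

*Proof of Theorem 2.* Take $H=[I_K\ Z]$, where $Z$ concatenates $Kp$ linearly independent $K\times p$ matrices with entries in $(0,1)$. Then $G_p$ has full row rank. Small perturbations of $Z$ preserve this rank and the positivity of $Z$. Two different matrices that begin with $I_K$ are not related by a permutation and scaling of rows. It therefore suffices to find a second factorization in which $Z$ is slightly changed.

If $W_0c=0$ for a real $c\ne0$, add a small multiple of $c$ to the last column of $H$. This leaves $X$ unchanged.

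Otherwise $\sum_\ell\lambda^{L-1-\ell}W_\ell c=0$ for some $\lambda\in\mathbb C$ and some $c$, which we scale so that $\operatorname{Re}c\ne0$. Write $W(z)=\sum_\ell W_\ell z^\ell$ and $H(z)=\sum_tH_{:t}z^{t-1}$. Then (1) reads $X(z)=W(z)H(z)$ modulo $z^T$. Define the formal power series
$$y(z)=\sum_{j\ge0}\operatorname{Re}(\lambda^jc)\,z^{j+1}.$$
For $j\ge L-1$, the coefficient of $z^{j+1}$ in $W(z)y(z)$ is
$$\operatorname{Re}\Big(\lambda^{j-L+1}\sum_\ell\lambda^{L-1-\ell}W_\ell c\Big)=0 .$$
So $W'(z)=W(z)\big(I+\tau y(z)e_K^T\big)$ has degree at most $L-1$. Its coefficients are positive for small $\tau>0$. Modulo $z^T$, put
$$H'(z)=\big(I+\tau y(z)e_K^T\big)^{-1}H(z)=H(z)-\frac{\tau\,y(z)\,h_K(z)}{1+\tau y_K(z)} .$$
Then $W'(z)H'(z)=W(z)H(z)$ modulo $z^T$. The series $h_K$ begins with $z^{K-1}$, and $y$ begins with $z\operatorname{Re}c$. Hence $H'$ agrees with $H$ in its first $K$ columns, and differs from it by $-\tau\operatorname{Re}c\ne0$ in column $K+1$. Finally, $H'\to H$ as $\tau\to0$. ∎

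## References

[1] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.

[2] G. Barbarino, N. Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195.

[3] G. Barbarino, N. Gillis, S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

[4] T.-H. Chan, W.-K. Ma, C.-Y. Chi, Y. Wang. A convex analysis framework for blind separation of non-negative sources. *IEEE Trans. Signal Process.* 56, 2008.

[5] A. Degleris, N. Gillis. A provably correct and robust algorithm for convolutive nonnegative matrix factorization. *IEEE Trans. Signal Process.* 68, 2020. arXiv:1906.06899.

[6] G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13, 1975.

[7] X. Fu, K. Huang, N. D. Sidiropoulos, W.-K. Ma. Nonnegative matrix factorization for signal and data analytics: identifiability, algorithms, and applications. *IEEE Signal Process. Mag.* 36, 2019.

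[8] D. Gesbert, P. Duhamel, S. Mayrargue. On-line blind multichannel equalization based on mutually referenced filters. *IEEE Trans. Signal Process.* 45, 1997.

[9] N. Gillis, S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.

[10] K. Huang, N. D. Sidiropoulos, A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62, 2014.

[11] H. A. Inan, A. T. Erdogan. Convolutive bounded component analysis algorithms for independent and dependent source separation. *IEEE Trans. Neural Netw. Learn. Syst.* 26, 2015.

[12] A. Gorokhov, P. Loubaton. Subspace-based techniques for blind separation of convolutive mixtures with temporally correlated sources. *IEEE Trans. Circuits Syst. I* 44, 1997.

[13] H. Liu, G. Xu. Closed-form blind symbol estimation in digital communications. *IEEE Trans. Signal Process.* 43, 1995.

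[14] P. Smaragdis. Non-negative matrix factor deconvolution; extraction of multiple sound sources from monophonic inputs. *ICA*, 2004.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[16] A.-J. van der Veen, S. Talwar, A. Paulraj. A subspace approach to blind space-time signal processing for wireless communication systems. *IEEE Trans. Signal Process.* 45, 1997.
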